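# A Square-Root Law for Inclusion Belief under Bounded Differential Privacy with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

***Abstract***

*Bayesian guarantees for differential privacy are often derived for an adversary who knows all but one of the participants. When participation is dependent, a less informed adversary can learn much more. We show that, for every prior and every mechanism, what such an adversary learns is controlled by pairwise inclusion probabilities alone. Let $K$ bound the total effect of an individual's inclusion on the inclusion probabilities of the population, whichever participants and non-participants are known. Every bounded $(\varepsilon,\delta)$-differentially private release then gives an advantage of at most $\omega(5/2+\log(1/\omega))$ in detecting that individual, where $\omega=K\sqrt{\varepsilon+2\delta}\le1$. The bound is free of the population and sample sizes and assumes nothing about the dependence among the other individuals. The all-but-one guarantee extends to less informed adversaries exactly when $K=1$. For every $K>1$, the square root is optimal up to logarithmic factors. If all individuals have bounded influence, we also obtain posterior-to-prior ratio bounds with failure probability of order $\delta/\varepsilon$.*

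## 1 Introduction

Differential privacy compares the outputs of a mechanism on neighbouring datasets (Dwork et al., 2006). A data holder usually wants to know how far a release can move an adversary's belief about a person. Kazan and Reiter (2024) and Bailie and Gong (2024) express this through posterior-to-prior ratios. Sørensen et al. (2026) bound the ratio for inclusion in a fixed-size sample under approximate differential privacy. Their adversary knows all participants but one and is put forward as the worst case, so that the bounds would cover every adversary.

That last step depends on the prior. An adversary who knows less has more to learn about other people, and this may in turn expose the target. Without assumptions, no useful guarantee exists (Kifer and Machanavajjhala, 2011). The available positive results need weak or highly structured dependence, or control of joint distributions. Ghosh and Kleinberg (2017) treat positively affiliated priors and priors satisfying a Dobrushin-type contraction condition. Song et al. (2017) use an $\infty$-Wasserstein distance for a given query, or a Markov quilt in a graphical model. Bai et al. (2026) convert differential privacy into inferential guarantees through influence curves, which limit what is revealed jointly by all records outside a small set.

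Sampling designs, on the other hand, are customarily described by their first- and second-order inclusion probabilities. From these one can form the *total influence* $K_i$ of an individual $i$. This quantity is central to spectral and $\ell_\infty$-independence (Anari et al., 2020; Kaufman et al., 2022), and it determines the leakage of counting queries to first order in $\varepsilon$. A general mechanism, however, can exploit interactions of any order. To our knowledge, no bound for general priors and mechanisms has been given in terms of $K_i$ and the privacy parameters alone.

In this paper, we prove such a bound and determine its order. For fixed $K$ and small $\varepsilon$, the largest advantage that a pure $\varepsilon$-differentially private release can give against an individual with $K_i\le K$ is

$$\Theta(\varepsilon)\quad\text{if }K=1,\qquad\qquad \sqrt{\varepsilon}\ \text{ up to logarithmic factors}\quad\text{if }K>1.$$

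For $K\ge2$, the bounds also agree in their dependence on $K$. Up to logarithmic factors, a budget $\varepsilon\approx\eta^2/K^2$ is thus necessary and sufficient to guarantee a small advantage $\eta$ over all such priors. The upper bound is proved by disclosing the status of the other individuals one at a time, in an adaptively chosen order. Choosing the next coordinate adaptively goes back to Feder and Mihail (1992). Charging each step to a decrease in variance or entropy is familiar from correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012).

Section 2 fixes the framework, and Section 3 identifies when the all-but-one adversary is the worst case. Section 4 proves the main bound. Section 5 derives ratio bounds with a small failure probability, and Section 6 gives the lower bounds. Section 7 discusses limitations and open questions.

## 2 Notation and Preliminaries

We use the setting of Sørensen et al. (2026). The population is $P=\{1,\dots,n\}$, the data universe $\mathcal X$ consists of its subsets of size $m$, and $d(x,x')=\frac12|x\triangle x'|$. A mechanism with output distributions $\{P_x\}_{x\in\mathcal X}$ satisfies bounded $(\varepsilon,\delta)$-differential privacy if

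$$P_x(S)\le e^\varepsilon P_{x'}(S)+\delta$$

for all measurable $S$ and all $x,x'$ with $d(x,x')=1$. Throughout, $\varepsilon>0$. Unknown attributes from a finite domain are covered by letting $P$ consist of person–attribute pairs.

The adversary's prior $\mathbb P$ is an arbitrary distribution of a random dataset $X\in\mathcal X$. We write $I_j=\{x:j\in x\}$, and $X_j$ for the indicator of $j\in X$.

**Definition 1 (Auxiliary information).** A *cell* is a set $\{x\in\mathcal X: F\subset x,\ F'\cap x=\emptyset\}$, where $F,F'\subset P$ are the known participants and non-participants. A cell $C$ is *admissible* for an event $E\subset\mathcal X$ if $\mathbb P(E\cap C)>0$ and $\mathbb P(E^c\cap C)>0$.

The all-but-one adversary has $|F|=m-1$, and the uninformed adversary has $F=F'=\emptyset$.

**Definition 2 (Total influence).** For a cell $C$ admissible for $E$, put $a_j=\mathbb P(I_j\mid E\cap C)$ and $b_j=\mathbb P(I_j\mid E^c\cap C)$. The total influence of $E$ is

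$$K(E)=\max_C\ \frac12\sum_{j\in P}|a_j-b_j|=\max_C\ \sum_{j\in P}(a_j-b_j)_+ .$$

We write $K_i=K(I_i)$, with $K_i=1$ if the status of $i$ is certain.

The two sums agree because the sample size is fixed. For $E=I_i$ we have $a_j-b_j=(\pi_{ij}-\pi_i\pi_j)/(\pi_i(1-\pi_i))$, where $\pi_i$ and $\pi_{ij}$ are the inclusion probabilities given $C$. The term $j=i$ shows that $K_i\ge1$. Equality holds exactly when no cell makes $i$ positively correlated with another individual.

#### Example: Sampling designs

Simple random sampling and conditional Poisson sampling have $K_i=1$. Simple random sampling of whole households of size $k$ has $K_i=k$. Alimohammadi et al. (2021) bound the total influence by a constant for designs with sector-stable generating polynomials. These include determinantal designs with a bounded number of stratum quotas.

#### The posterior-to-prior ratio

Fix an event $E$ and an admissible cell $\mathcal A$, the adversary's auxiliary information. Let

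$$Q_1=\mathbb E[P_X\mid E\cap\mathcal A],\qquad Q_0=\mathbb E[P_X\mid E^c\cap\mathcal A]$$

be the output distributions under the two hypotheses, with densities $q_1,q_0$ relative to $Q_1+Q_0$. The adversary's *advantage* is $\mathrm{Adv}=\sup_S\,(Q_1(S)-Q_0(S))$. With $\pi=\mathbb P(E\mid\mathcal A)$, the posterior-to-prior ratio at an output $t$ is

$$\mathscr R(t)=\frac{q_1(t)}{\pi q_1(t)+(1-\pi)q_0(t)}.$$

The bounds

$$\frac1{\pi+(1-\pi)e^{\eta}}\le\mathscr R(t)\le\frac1{\pi+(1-\pi)e^{-\eta}}\tag{1}$$

therefore hold exactly when $|\log(q_1(t)/q_0(t))|\le\eta$. Their *failure probability* is the larger of the probabilities, under $Q_1$ and under $Q_0$, that (1) is violated.

We call $Q_1$ and $Q_0$ *$(\varepsilon',\delta')$-close* if $Q_1(S)\le e^{\varepsilon'}Q_0(S)+\delta'$ and $Q_0(S)\le e^{\varepsilon'}Q_1(S)+\delta'$ for all $S$. The following conversion is known (Zhao et al., 2019; Sørensen et al., 2026, Theorem 2).

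**Lemma 1.** *If $Q_1$ and $Q_0$ are $(\varepsilon',\delta')$-close and $\eta>\varepsilon'$, then the failure probability of (1) is at most $\delta'(1+e^{-\eta})/(1-e^{\varepsilon'-\eta})$.*

#### Test functions

Call $h:\mathcal X\to[0,\infty)$ *$\varepsilon$-log-Lipschitz* if $h(x)\le e^{\varepsilon d(x,x')}h(x')$ for all $x,x'$. It suffices to check this for neighbours. For an $(\varepsilon,\delta)$-differentially private mechanism,

$$x\mapsto P_x(S)+\beta\ \text{ is $\varepsilon$-log-Lipschitz whenever }\beta\ge\frac{\delta}{e^\varepsilon-1}.\tag{2}$$

Adding the privacy inequality for $S$ to the reversed inequality for $S^c$ gives, for neighbours,

$$|P_x(S)-P_{x'}(S)|\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac\varepsilon2+\delta.\tag{3}$$

Conversely, if $h\le\frac12$ is $\varepsilon$-log-Lipschitz, then releasing one bit with mean $h(x)$ satisfies pure $\varepsilon$-differential privacy. Indeed, $(1-h(x'))/(1-h(x))\le2-e^{-\varepsilon}\le e^\varepsilon$ for neighbours.

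## 3 When the All-but-One Adversary Is the Worst Case

We begin with the boundary case $K_i=1$. Part (i) below is the argument of Feder and Mihail (1992), restated for privacy. Part (ii) shows that any guarantee linear in $\varepsilon$ requires bounded total influence.

**Theorem 1.** *Let $E=I_i$ with $0<\mathbb P(I_i)<1$.*

*(i) If $K_i=1$, then $Q_1$ and $Q_0$ are $(\varepsilon,\delta)$-close for every $(\varepsilon,\delta)$-differentially private mechanism and every admissible $\mathcal A$.*

*(ii) If $Q_1$ and $Q_0$ are $(c\varepsilon,0)$-close for every $\varepsilon$, every pure $\varepsilon$-differentially private mechanism and every admissible $\mathcal A$, then $K_i\le c$.*

*Proof.* Write $\mathbb E_1$ and $\mathbb E_0$ for expectation given $I_i\cap C$ and $I_i^c\cap C$, respectively.

(i) By (2) with $\beta=\delta/(e^\varepsilon-1)$, it suffices to prove $e^{-\varepsilon}\mathbb E_0h\le\mathbb E_1h\le e^\varepsilon\mathbb E_0h$ for $\varepsilon$-log-Lipschitz $h$ and admissible $C$. We use induction on $|C|$. Recall that $a_j\le b_j$ for $j\ne i$.

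If $X$ is determined given $I_i\cap C$, its members other than $i$ have $b_j=1$. Every dataset possible under $I_i^c\cap C$ is then its neighbour, and the claim follows.

Otherwise, the covariances of $h$ with the $X_j$ under $\mathbb E_1$ sum to zero. Hence some $j$ with $0<a_j<1$ has $h_1\ge h_0$, where $h_s=\mathbb E_1[h\mid X_j=s]$. Then

$$\mathbb E_1h=a_jh_1+(1-a_j)h_0\le b_jh_1+(1-b_j)h_0\le e^\varepsilon\mathbb E_0h.$$

The last step applies the induction hypothesis to each subcell with a non-zero coefficient. Choosing instead $j$ with $h_1\le h_0$ gives the lower bound.

(ii) Fix $C$, let $J=\{j:a_j>b_j\}$, and release a bit with mean $h(x)=\frac12e^{-\varepsilon|J\setminus x|}$. Then $\log(\mathbb E_1h/\mathbb E_0h)=\varepsilon\sum_{j\in J}(a_j-b_j)+O(\varepsilon^2)$. Letting $\varepsilon\to0$ proves the claim. ∎

Thus the all-but-one guarantee passes to every less informed adversary if and only if $K_i=1$.

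## 4 Inclusion Belief under an Arbitrary Prior

When $K_i>1$, a coordinate with a favourable sign need not exist. We instead disclose an individual whose dependence on the target is small relative to the uncertainty about that individual. If the total remaining uncertainty is $W$, some individual has relative dependence of order at most $K_i/W$. Privacy, in turn, limits what the release says about the undisclosed individuals to order $\varepsilon W$. The next lemma adds up the resulting costs.

**Lemma 2.** *Let $0<w_0\le w_1$ and $A,B\ge0$. Let $L,U,V,W$ be real functions on a family of cells, with*

$$0\le V\le W,\qquad 0\le U\le\min(W,w_1).$$

*Assume the following for each cell $C$ in the family.*

*(a) If $W(C)\le w_0$, then $L(C)\le A$.*

*(b) If $W(C)>w_0$, there is a random cell $C'\subsetneq C$ in the family such that, writing $\Delta f=f(C)-\mathbb Ef(C')$, we have $\Delta U,\Delta V\ge0$ and*

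$$\Delta L\le\frac B{W(C)}\Big(r\,\Delta V+\frac{\Delta U}r\Big)\qquad\text{for all } r\in[w_0/W(C),\,1].$$

*Then $L\le A+B\,(3+2\log(w_1/w_0))$ on the whole family.*

*Proof.* Let $\psi(y)=\min(1/w_0,\,1/y,\,w_1/y^2)$ and $\Psi(y)=\int_0^y\psi$. The function $\Psi$ is increasing and concave, with

$$\Psi(w_1)=1+\log(w_1/w_0),\qquad\Psi(\infty)=2+\log(w_1/w_0).$$

It therefore suffices to prove $L\le A+B(\Psi(V)+\Psi(U))$, which we do by induction on $|C|$.

If $W\le w_0$, this follows from (a). Otherwise, take $r=\min(1,w_1/W)$. Since $\psi$ is non-increasing,

$$\frac rW=\psi(W)\le\psi(V),\qquad\frac1{rW}=\psi(\min(W,w_1))\le\psi(U).$$

By (b) and concavity,

$$\Delta L\le B\big(\psi(V)\Delta V+\psi(U)\Delta U\big)\le B\,\Delta\big(\Psi(V)+\Psi(U)\big).$$

The induction hypothesis for $C'$ completes the proof. ∎

We can now state the main result. It holds for an arbitrary event, so it covers attribute inference as well as inclusion.

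**Theorem 2.** *Let $\mathbb P$ be any prior, let $E$ be an event with $K(E)\le K$, and let $\mathcal A$ be admissible for $E$. If $\omega=K\sqrt{\varepsilon+2\delta}\in(0,1]$, then every bounded $(\varepsilon,\delta)$-differentially private mechanism satisfies*

$$\mathrm{Adv}\le\omega\Big(\frac52+\log\frac1\omega\Big).$$

*Proof.* Fix $S$, and put $h(x)=P_x(S)\in[0,1]$ and $\alpha=\varepsilon/2+\delta$. By (3), $|h(x)-h(x')|\le\alpha\,d(x,x')$.

Let $Z$ be a fair sign. Draw $X$ from $\mathbb P(\cdot\mid E\cap\mathcal A)$ if $Z=1$, and from $\mathbb P(\cdot\mid E^c\cap\mathcal A)$ if $Z=-1$. On the cells $C\subset\mathcal A$ of positive probability, with all moments conditional on $X\in C$, define

$$L=2\operatorname{Cov}(Z,h),\qquad V=W=\sum_j\operatorname{Var}X_j,\qquad U=\frac2\alpha\operatorname{Var}h .$$

Then $L(\mathcal A)=Q_1(S)-Q_0(S)$. We apply Lemma 2 with $w_0=\omega/(2\alpha)$, $w_1=1/(2\alpha)$, $A=\omega$ and $B=\omega/2$.

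Let $(Z',X')$ be an independent copy of $(Z,X)$ given $C$. Since $\mathbb E\,d(X,X')=W$,

$$\operatorname{Var}h=\tfrac12\mathbb E\big(h(X)-h(X')\big)^2\le\tfrac12\alpha W,$$

$$L=\mathbb E\big[(Z-Z')(h(X)-h(X'))\big]\le2\alpha W.$$

Together with $\operatorname{Var}h\le\frac14$, these give $U\le\min(W,w_1)$ and condition (a).

For (b), let $p$ be the probability of $Z=1$ given $C$. If $0<p<1$, then $C$ is admissible and $\operatorname{Cov}(Z,X_j)=2p(1-p)(a_j-b_j)$. Otherwise these covariances vanish. In both cases $\sum_j|\operatorname{Cov}(Z,X_j)|\le K$. Hence there is a $j$ with $v=\operatorname{Var}X_j>0$ and

$$|\operatorname{Cov}(Z,X_j)|\le Kv/W .$$

Let $C'$ be obtained from $C$ by disclosing $X_j$. As $X_j$ is binary, the law of total covariance gives

$$\Delta L=\frac{2\operatorname{Cov}(Z,X_j)\operatorname{Cov}(h,X_j)}v,\qquad\Delta U=\frac{2\operatorname{Cov}(h,X_j)^2}{\alpha v},\qquad\Delta V\ge v.$$

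Consequently, for all $r>0$,

$$\Delta L\le\frac{K\sqrt{2\alpha}}W\sqrt{v\,\Delta U}\le\frac\omega{2W}\Big(r\,\Delta V+\frac{\Delta U}r\Big).$$

Lemma 2 now yields $L(\mathcal A)\le\omega+\frac\omega2(3+2\log(1/\omega))$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, for every $\eta>0$ the bounds (1) fail with probability at most $\omega\,(5/2+\log(1/\omega))\coth(\eta/2)$.*

*Proof.* Apply Lemma 1 with $\varepsilon'=0$ and $\delta'=\mathrm{Adv}$. ∎

## 5 The Risk of Failing the Ratio Bounds

The failure probability in Corollary 1 is only polynomially small in $\varepsilon$. This cannot be avoided when only the target's influence is bounded.

To see why, take disjoint groups $F$ and $F'$ of size $N$, and two further individuals $i$ and $i'$. Given $I_i^c$, let $X=\{i'\}\cup F$. Given $I_i$, let $X=\{i\}\cup F'$ with probability $1/N$, and $X=\{i\}\cup F$ otherwise. Then $K_i=2$. A bit with mean $\frac12e^{-\varepsilon|F'\setminus x|}$ equals one with $Q_1$-probability at least $1/(2N)$, and this output has likelihood ratio at least $e^{\varepsilon N}/N$. One may take $N\approx\varepsilon^{-2}$.

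In this example, the members of $F'$ have large influence. Once that is excluded, much stronger guarantees hold. We need a moment bound of the kind proved by Kaufman et al. (2022), and include a proof of the form used here.

**Lemma 3.** *Suppose that $K_j\le\bar K$ for all $j$, and let $\theta=1/(16\bar K^2)$. For $x^*,J\subset P$, put $D_J=|(X\triangle x^*)\cap J|$. Conditionally on any cell of positive probability,*

$$\log\mathbb Ee^{\theta D_J}\le2\theta\,\mathbb ED_J .$$

*Proof.* We use induction on $|J|$, the empty case being trivial. Take $j\in J$, let $J'=J\setminus\{j\}$, and let $p$ be the mean of $Y=D_{\{j\}}$. If $p\in\{0,1\}$, the claim follows at once from the induction hypothesis. Otherwise, that hypothesis gives

$$\mathbb Ee^{\theta D_J}\le\mathbb E\exp\big(\theta Y+2\theta\,\mathbb E[D_{J'}\mid Y]\big).$$

The exponent is affine in $Y$, with a slope $u$ satisfying $|u|\le\theta+2\theta(2\bar K-1)\le4\bar K\theta\le1$. Since $\log\mathbb Ee^{uY}\le pu+pu^2$ and $u^2\le\theta$, the logarithm of the right-hand side is at most $\theta p+2\theta\,\mathbb ED_{J'}+\theta p=2\theta\,\mathbb ED_J$. ∎

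**Theorem 3.** *Suppose that $K_j\le\bar K$ for all $j$ and that $\varepsilon\le1/(32\bar K^2)$. Let $\mathcal A$ be admissible for $I_i$, and let $h>0$ be $\varepsilon$-log-Lipschitz with $\log(\max h/\min h)\le H$. Then*

$$\left|\log\frac{\mathbb E[h\mid I_i\cap\mathcal A]}{\mathbb E[h\mid I_i^c\cap\mathcal A]}\right|\le\Lambda(H):=96\,K_i\sqrt\varepsilon\,\Big(2+\log_+\frac H{\sqrt\varepsilon}\Big).$$

*Proof.* Write $K=K_i$. For a cell $C$ admissible for $I_i$, let $\mu$ and $\mu'$ be the prior conditioned on $I_i\cap C$ and on $I_i^c\cap C$. The argument is unchanged if their roles are exchanged throughout, so it suffices to prove the upper bound.

Let $\nu$ be the probability measure proportional to $h\mu$, and write $\mu_j=\mu(I_j)$ and $\nu_j=\nu(I_j)$. Define

$$L=\log\frac{\mathbb E_\mu h}{\mathbb E_{\mu'}h},\qquad W=\sum_j\min(\mu_j,1-\mu_j),$$

$$V=\frac13\sum_j\min(\nu_j,1-\nu_j),\qquad U=\frac{\mathrm{KL}(\nu\|\mu)}{3\varepsilon}.$$

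We apply Lemma 2 to the admissible cells, with $w_0=2K/\sqrt\varepsilon$ and $w_1=\max(w_0,H/\varepsilon)$.

*The bounds on $U$ and $V$.* Let $x^*=\{j:\mu_j>\frac12\}$ and $D(x)=|x\triangle x^*|$. Then $\mathbb E_\mu D=W$ and $d(x,x')\le\frac12(D(x)+D(x'))$. By Jensen's inequality,

$$\mathrm{KL}(\nu\|\mu)\le\mathbb E_\nu\log h-\mathbb E_\mu\log h\le\min\Big(H,\ \frac\varepsilon2(\mathbb E_\nu D+W)\Big).\tag{4}$$

The variational formula for relative entropy and Lemma 3 give $\theta\,\mathbb E_\nu D\le\mathrm{KL}(\nu\|\mu)+2\theta W$. Since $\varepsilon\le\theta/2$, combining this with (4) yields $\mathbb E_\nu D\le3W$. Hence $V\le\frac13\mathbb E_\nu D\le W$, and (4) gives $U\le\min(W,w_1)$.

*Condition (a).* We have $\log\mathbb E_\mu h=\mathbb E_\nu\log h-\mathrm{KL}(\nu\|\mu)$ and $\mathbb E_{\mu'}D\le W+2K$. If $W\le w_0$, it follows that

$$L\le\mathbb E_\nu\log h-\mathbb E_{\mu'}\log h\le\frac\varepsilon2(4W+2K)\le5K\sqrt\varepsilon=:A.$$

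*Condition (b).* Let $W>w_0$ and $s=2K/W\le\sqrt\varepsilon\le\frac12$. By Definition 2, there is a $j$ with the following property. The probabilities $a,b,q$ of the event $j\in X\triangle x^*$ under $\mu,\mu',\nu$ satisfy

$$0<a\le\tfrac12,\qquad|a-b|\le sa .$$

In particular $b\in[a/2,3a/2]$, so $b(1-b)\ge3a/8$ and both subcells determined by $X_j$ are admissible. Let $C'$ be the subcell drawn according to $\nu$.

Put $v=\min(q,1-q)$, and let $\kappa$ be the relative entropy of $\mathrm{Bernoulli}(q)$ with respect to $\mathrm{Bernoulli}(a)$. Concavity of $y\mapsto\min(y,1-y)$ and the chain rule give

$$\Delta V\ge v/3,\qquad\Delta U=\kappa/(3\varepsilon).\tag{5}$$

Let $q'$ be the probability of the same event under the measure proportional to $h\mu'$. On this event, conditioning multiplies $\mathbb E_\mu h$ by $q/a$ and $\mathbb E_{\mu'}h$ by $q'/b$, and similarly on its complement. Using non-negativity of relative entropy and then $\log y\le y-1$,

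$$\begin{aligned}\Delta L&=q\log\frac{aq'}{bq}+(1-q)\log\frac{(1-a)(1-q')}{(1-b)(1-q)}\\&\le q\log\frac ab+(1-q)\log\frac{1-a}{1-b}\\&\le\frac{(a-b)(q-b)}{b(1-b)}\le\frac{8s}3\big(|q-a|+sa\big).\end{aligned}$$

The Hellinger bound $\kappa\ge(\sqrt q-\sqrt a)^2+(\sqrt{1-q}-\sqrt{1-a})^2$ implies $|q-a|\le2\sqrt{v\kappa}+\kappa$. Since $a\le1-a$, it also implies $a\le2v+2\kappa$. For every $\rho\in[s,1]$, therefore,

$$\Delta L\le\frac{16s}3\big(\sqrt{v\kappa}+\kappa+sv\big)\le8s\Big(\rho v+\frac\kappa\rho\Big).$$

Taking $\rho=r\sqrt\varepsilon$ and using (5) gives (b) with $B=48K\sqrt\varepsilon$.

Lemma 2 yields $L\le K\sqrt\varepsilon\,(149+96\log(w_1/w_0))\le\Lambda(H)$. ∎

**Corollary 2.** *Let the prior, $\varepsilon$ and $\mathcal A$ be as in Theorem 3. Let $E=I_i$, and consider any bounded $(\varepsilon,\delta)$-differentially private mechanism.*

*(i) Let $\beta>0$ satisfy $\beta\ge\delta/(e^\varepsilon-1)$, and put $\varepsilon'=\Lambda(\log(1+1/\beta))$. The bounds (1) with $\eta=2\varepsilon'$ fail with probability at most $2\beta\cosh\varepsilon'$.*

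*(ii) If $\delta=0$, the bounds (1) with $\eta=\Lambda(\varepsilon m)$ hold almost surely.*

*Proof.* For (i), apply Theorem 3 to the function in (2). This shows that $Q_1$ and $Q_0$ are $(\varepsilon',(e^{\varepsilon'}-1)\beta)$-close, and Lemma 1 gives the claim. For (ii), the function $x\mapsto P_x(S)$ either vanishes identically or satisfies the assumptions of Theorem 3 with $H=\varepsilon m$. ∎

Part (i) involves neither $n$ nor $m$, and $\eta$ grows only like $\log\log(1/\beta)$ as $\beta\to0$.

## 6 Tightness of the Bounds

Both constructions in this section encode random signs as a fixed-size sample. Each sign is assigned its own pair of individuals, labelled $+$ and $-$, and the dataset contains the one indicated by the sign. The target $i$ is the positive member of the pair for a sign $Z$.

A cell of positive probability simply fixes some of the signs. For an individual belonging to an unfixed sign $Y$, the sum in Definition 2 equals

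$$1+\sum_{Y'\ne Y}\frac{|\operatorname{Cov}(Y,Y')|}{\operatorname{Var}Y},\tag{6}$$

where $Y'$ ranges over the other signs and the moments are conditional on the cell.

The first construction hides a latent variable in products of signs. Any auxiliary information that exposes the variable to pairwise statistics also reduces its variance in proportion.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $K>1$ and $\varepsilon\in(0,\frac12]$, there are a prior with $K_i\le K$ and a pure $\varepsilon$-differentially private one-bit mechanism for which the uninformed adversary has*

$$\mathrm{Adv}\ge c\,\min\Big(1,\ \frac{(K-1)\sqrt\varepsilon}{\log^2(1/\varepsilon)}\Big).$$

*Moreover, for every $\eta<\mathrm{Adv}$, the bounds (1) fail at both outputs.*

*Proof.* Put $N=\lceil2/\varepsilon\rceil$, $k=\lceil\log N\rceil\ge2$ and $\gamma=\min\big(1,(K-1)/(4k^2\sqrt N)\big)$. For $y\in\{-1,1\}^k$, let

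$$\phi(y)=\prod_{v=1}^k\frac{ky_v+1}{k+1}\in[-1,1].$$

Let $\xi\in[-\frac12,\frac12]$, the sign $Z$, and blocks $Y_1,\dots,Y_N\in\{-1,1\}^k$ have joint density proportional to

$$(1+\gamma\xi z)\prod_{u=1}^N\big(1+\xi\phi(y_u)\big).$$

The prior is the law of the signs. Given $\xi$, the blocks and $Z$ are independent, and $\mathbb E[Z\mid\xi]=\gamma\xi$.

*The total influence.* An admissible cell leaves $Z$ free and fixes some of the signs $Y_{uv}$. Let $\phi_u$ be the average of $\phi$ over the free signs of block $u$, and let $F=\sum_u\phi_u^2>0$.

Given the cell, $\xi$ has density proportional to $\prod_u(1+\xi\phi_u)$. The negative logarithm of this density has second derivative at least $4F/9$. A density $e^{-g}$ on an interval with $g''\ge\lambda>0$ has variance at most $1/\lambda$ (Brascamp and Lieb, 1976). Hence

$$\operatorname{Var}\xi\le\min\Big(\frac14,\frac9{4F}\Big)\le\frac3{4\sqrt F}.$$

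For a free sign,

$$\mathbb E[Y_{uv}\mid\xi]=\frac{k\xi\phi_u}{1+\xi\phi_u},$$

which is $4k|\phi_u|$-Lipschitz in $\xi$. Thus $|\operatorname{Cov}(Z,Y_{uv})|\le4\gamma k|\phi_u|\operatorname{Var}\xi$. Also $\operatorname{Var}Z\ge\frac34$ and $\sum_u|\phi_u|\le\sqrt{NF}$. Expression (6) is therefore at most

$$1+\frac43\cdot4\gamma k^2\sqrt{NF}\cdot\frac3{4\sqrt F}=1+4\gamma k^2\sqrt N\le K .$$

*The mechanism.* For $x\in\mathcal X$, let $\chi_u(x)=\prod_vy_{uv}$ if $x$ contains exactly one member of each pair in block $u$, and let $\chi_u(x)=0$ otherwise. Replacing one individual changes $\sum_u\chi_u$ by at most $2$. Release a bit with mean

$$h(x)=\frac12+\frac1{4N}\sum_u\ch_u(x)\in\Big[\frac14,\frac34\Big],\qquad\text{where }\ch_u=\chi_u .$$

The output probabilities of neighbours differ by a factor of at most $1+2/N\le e^\varepsilon$.

*The advantage.* With no signs fixed, every $\phi_u$ equals $\phi_0=(k+1)^{-k}\le\min(1/N,1/9)$. The density of $\xi$ then varies by a factor of at most $e^{18/17}<3$, so $\operatorname{Var}\xi\ge1/36$. Furthermore,

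$$\mathbb E[\chi_u\mid\xi]=\Big(\frac k{k+1}\Big)^k\frac\xi{1+\xi\phi_0}$$

has derivative at least $e^{-1}(18/19)^2>\frac14$. It follows that

$$\mathrm{Adv}\ge\frac{2\operatorname{Cov}(Z,h)}{\operatorname{Var}Z}\ge\frac\gamma8\operatorname{Var}\xi\ge\frac\gamma{288},$$

which proves the first claim. The second follows from $|\log p-\log p'|\ge|p-p'|$ for $p,p'\in(0,1]$. ∎

The prior in Theorem 4 controls only the influence of the target. The second construction shows that no bound linear in $\varepsilon$ holds even when every individual has influence arbitrarily close to one.

**Theorem 5.** *For every $K>1$, there is a $c_K>0$ with the following property. For each $\varepsilon=4^{-J}$ with integer $J\ge1$, there are a prior with $K_j\le K$ for all $j$ and a pure $\varepsilon$-differentially private mechanism for which the uninformed adversary has*

$$\mathrm{Adv}\ge c_K\,\varepsilon\sqrt{\log(1/\varepsilon)} .$$

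*Proof.* Put $T=4^J$ and $\lambda_l=2\pi4^{-l}$. For $\gamma\in(0,\frac16]$, define

$$G(s)=\sum_{l=1}^J\sin(\lambda_ls),\qquad g(s)=\gamma\big(G(s)-G(s-1)\big),$$

so that $|g|\le3\gamma\le\frac12$. Let $Y_1,\dots,Y_N$ be independent fair signs, let $\sigma$ count the positive ones, and let $\mathbb E[Z\mid Y_1,\dots,Y_N]=g(\sigma)$.

*The total influences.* Consider a cell with $k\ge1$ free signs among the $Y_v$, and write $\mathbb E^\circ$ for the uniform average over them. Let $\Pi$ be one free sign or a product of two distinct free signs. Expanding $g$ in the exponentials $e^{\pm\mathrm i\lambda_ls}$ gives

$$|\mathbb E^\circ[g(\sigma)\Pi]|\le\gamma\sum_l\lambda_l^2\cos^{k-2}(\lambda_l/2)\le2\gamma\sum_l\lambda_l^2e^{-k\lambda_l^2/8}=O(\gamma/k).$$

The implied constant is absolute because the $\lambda_l$ form a geometric sequence.

If $Z$ is free, the $Y_v$ are independent and $\operatorname{Cov}(Z,Y_v)=O(\gamma/k)$. If $Z$ is fixed, the $Y_v$ have density proportional to $1\pm g(\sigma)$, so their pairwise covariances are $O(\gamma/k)$. Every free sign has variance at least $\frac34$. By (6), all $K_j$ are $1+O(\gamma)$. We fix $\gamma$, depending only on $K$, so that they are at most $K$.

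*The mechanism.* Since $G$ is odd and $T$-periodic, there is a $T$-periodic function $f$ on the integers with $f(s)-f(s+1)=\operatorname{sign}G(s)$ and $|f|\le T$. Extend $\sigma$ to $\mathcal X$ by counting the positive members of the $N$ pairs. Release a bit with mean $h=\frac12+f(\sigma)/(4T)$. The output probabilities of neighbours differ by a factor of at most $1+1/T\le e^\varepsilon$.

*The advantage.* As $N\to\infty$, the residue of $\sigma$ modulo $T$ becomes uniform. Summation by parts shows that

$$\operatorname{Cov}(Z,h)\to\frac\gamma{4T}\,\mathbb E|G|,$$

where the expectation is over a uniform residue.

Orthogonality gives $\mathbb EG^2=J/2$. A sum of four numbers $\pm4^l$ with $0\le l<J$ is divisible by $T$ only if they cancel in pairs or are all equal, so $\mathbb EG^4=O(J^2)$. By Hölder's inequality,

$$\mathbb E|G|\ge\frac{(\mathbb EG^2)^{3/2}}{(\mathbb EG^4)^{1/2}}=\Omega(\sqrt J).$$

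Since $\mathrm{Adv}\ge2\operatorname{Cov}(Z,h)$, a sufficiently large $N$ gives the claim. ∎

## 7 Conclusion

We have shown that conditional pairwise inclusion probabilities suffice to bound what a differentially private release reveals about an individual. The bound holds for every prior and mechanism, and for populations and samples of any size. The all-but-one adversary is the worst case exactly under conditional negative correlation. Allowing any positive amount of correlation changes the worst-case order from $\varepsilon$ to $\sqrt\varepsilon$, up to logarithmic factors, and no further loss occurs while the total influence stays bounded.

Several limitations remain. First, the bounds are informative only when $K_i^2\varepsilon$ is small. Theorem 4 shows that this is essentially unavoidable in Theorem 2, but the constants are not optimised and a logarithmic gap remains. Second, when all individuals have bounded influence, we locate the worst-case advantage only between $\varepsilon\sqrt{\log(1/\varepsilon)}$ and $\sqrt\varepsilon\log(1/\varepsilon)$. Its exact order is open. Finally, the total influence is a maximum over all auxiliary information, so in applications it will usually have to be bounded through the structure of the design.
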